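# The Margin Cost of Dynamic Control Allocation: An Area Law and an Inverse Optimality Theorem

Claude

*Autonomous unpublished manuscript*

**A control allocator is invisible to the feedback loop when the actuators are ideal, but not when their responses differ. This paper determines how much small-signal margin an allocator must give up, measured as the loss of tolerated phase mismatch between actuators with uncertain gains. The effectiveness matrix is assumed to be in general position. Every stable allocation filter that is not static then loses margin at all but finitely many frequencies. Suppose that the filter tolerates some mismatch at every frequency, and that no actuator has share zero or one at either end of the frequency range. The area under the loss curve is then at least an explicit distance between the low- and high-frequency control distributions, and rate-penalized quadratic programming with diagonal weights attains this bound. Under the same condition on the shares, a smooth nonlinear steady-state allocation without loss must locally minimize a separable convex cost, provided that the effectiveness matrix passes a rank test. Almost all matrices with $k\ge3$ virtual controls and at least $k+3$ actuators pass, and every matrix that fails admits a counterexample. A second area inequality, for the structured singular value, does not require general position.**

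## Introduction

Modular flight control systems compute a virtual control $v\in\mathbb R^k$, typically three moments, and let a control allocator choose actuator commands $u\in\mathbb R^m$ with $Bu=v$. A static allocator uses only the present demand. A dynamic allocator also uses the past, which lets it give the fast and slow parts of the demand to different actuators. A standard example is the quadratic program of Härkegård.$^1$ Away from saturation, with zero preferred position and sampling time $T$, it reads

$$u(t)=\arg\min_{Bu=v(t)}\left\{\|W_1u\|^2+\|W_2[u-u(t-T)]\|^2\right\}\tag{1}$$

It is observed in Ref. 1 that this allocator puts no lag into the loop, because the demand is met at every sample. That argument assumes ideal actuators, and it applies equally to every exact allocator. If actuator $i$ multiplies its command by an uncertain response $\delta_i$, the control law acts through $B\Delta H(z)$, where $\Delta=\mathrm{diag}(\delta_i)$ and $H$ is the transfer function of the allocator. The allocator then matters. We ask which allocators preserve the margins of the loop, and what a division of the demand by frequency must cost.

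Many allocators have been proposed since Ref. 1 (see the survey in Ref. 2). Dynamic allocators have been designed for input-redundant plants,$^3$ including plants with uncertainty.$^{4,5}$ The relation between allocation and linear quadratic design is studied in Refs. 6 and 7. These works construct or compare designs, whereas we seek restrictions that hold for all designs.

The closest engineering precedent is the PQ method for two actuators and one output.$^8$ There, the phase difference between the two paths at the handover frequency is shaped to avoid destructive interference. Our loss is a multivariable version of that phase difference. The results are modeled on Kalman's equivalence between optimality and margins for state feedback$^9$ and on Bode's phase-area theorem.$^{10}$

Two mathematical sources are also used. The linear arguments draw on the theory of polynomials without zeros in a half-plane.$^{11,12}$ In particular, Theorem 1 is a close relative of a result of Al Ahmadieh and Vinzant,$^{13}$ that a real stable multiaffine determinantal polynomial has a Hermitian representation. The nonlinear arguments belong to web geometry.$^{14}$ The algebraic step in Theorem 5 is a form of Green's strong Castelnuovo lemma,$^{15}$ and the counterexamples are Veronese webs.$^{16,17}$ Direct proofs are given for the forms needed here.

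In this paper we show that the method (1), with the first term generalized to a separable convex cost, is optimal among a large class of smooth allocators. There are two parts. The first is a conservation law for the lost margin, valid for filters of any order and attained by Eq. (1) (Theorems 2 and 3). The second is a rigidity theorem, in which a margin requirement forces the steady-state allocation to be the solution of an optimization problem (Theorem 5). Theorem 6 combines them. These theorems assume general position and nondegenerate actuator shares. The first part also assumes some tolerance to mismatch at every frequency, and the second needs a rank condition. To our knowledge, neither part has appeared before. All margins are small-signal margins at trim, where rate limits are inactive.

## Problem Formulation

Let $B\in\mathbb R^{k\times m}$ with $m>k\ge1$. An allocator is a smooth ($C^\infty$) system

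$$\xi(t+T)=a[\xi(t),v(t)],\qquad u(t)=c[\xi(t),v(t)],\qquad Bc(\xi,v)=v\tag{2}$$

For each constant $v$ in an open set $V$, it is assumed to have an equilibrium, or trim, that depends smoothly on $v$ and has an asymptotically stable linearization. Let $h(v)$ be the value of $u$ at this trim and $H_v(z)$ the transfer function of the linearization. Then $H_v(1)=h'(v)$.

Each $H_v$ is an *allocation filter*, that is, a real rational matrix $H(z)$ with $BH(z)=I$ and no poles in $|z|\ge1$, including infinity. We write $B_J$ for the columns of $B$, and $H_J$ for the rows of $H$, with indices in $J$. The *share* of actuator $i$ is $\theta_i=H_iB_i$.

*Assumption 1:* Any $k$ columns of $B$ are linearly independent.

### Loss of Margin

Let $H$ be a complex matrix with $BH=I$. If $\det(B\Delta H)=0$, the actuators cancel each other and some direction of the virtual control has no effect. Let $\alpha(H)$ be the largest angle in $[0,\pi]$ such that $\det(B\Delta H)\ne0$ whenever all $\delta_i$ lie in a common open sector of that opening with vertex at the origin. The largest angle exists because finitely many points in an open sector also lie in a narrower one. Define the *loss*

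$$\phi(H)=\pi-\alpha(H)\tag{3}$$

We also use $\mu(H)$, the maximal spectral radius of $B\Delta H$ over $|\delta_i|\le1$. This is the structured singular value$^{18}$ of $HB$, and $\mu\ge1$.

Both quantities have a closed-loop meaning. If the nominal loop transfer function is $\ell(z)I$, the characteristic function is

$$\det(I+\ell B\Delta H)=\det[B(I+\ell\Delta)H]\tag{4}$$

Thus $\pi-\phi$ is the phase mismatch among the return differences $1+\ell\delta_i$ that can be tolerated at a given frequency without a closed-loop pole there. Likewise, the smallest value of $\max_i|\delta_i-1|$ that produces such a pole is $|1+1/\ell|/\mu$. Without redundancy, $\phi=0$ and $\mu=1$.

For an allocation filter, write $\phi(\omega)$ and $\mu(\omega)$ for the values at $z=e^{j\omega}$. We use the variable $s=(z-1)/(z+1)$, which equals $j\nu$ with $\nu=\tan(\omega/2)$ on the unit circle. The area under the loss curve, on a logarithmic frequency scale, is

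$$A(H)=\int_0^\infty\phi\,\frac{d\nu}{\nu}=\int_0^\pi\phi(\omega)\frac{d\omega}{\sin\omega}\tag{5}$$

### Basic Properties

For a diagonal matrix $Y=\mathrm{diag}(y_i)$, put

$$H[Y]=YB^T(BYB^T)^{-1}\tag{6}$$

The *phase spread* of $Y$ is the opening of the smallest closed sector that contains its entries. By the Cauchy–Binet formula,

$$\det(B\Delta H)=\sum_{|J|=k}w_J\prod_{i\in J}\delta_i,\qquad w_J=\det B_J\det H_J,\qquad\sum_Jw_J=1\tag{7}$$

If only $\delta_i$ differs from one, this determinant equals $1+(\delta_i-1)\theta_i$, and so $\theta_i=\sum_{J\ni i}w_J$.

We repeatedly use Hurwitz's theorem: a locally uniform limit of zero-free analytic functions on a connected open subset of $\mathbb C^n$ is zero-free or identically zero.

*Lemma 1:* Let $BH=I$.

1) If $J$ and $J'$ differ in one index and $w_Jw_{J'}\ne0$, then $|\mathrm{Arg}(w_{J'}/w_J)|\le\phi(H)$.

2) The loss is lower semicontinuous in $H$.

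3) We have $\mu\le1/\cos(\phi/2)$, and $\mu=1$ if and only if $\phi=0$.

4) Under Assumption 1, if $Y$ has nonzero entries and phase spread $\sigma<\pi$, then $BYB^T$ is nonsingular and $\phi(H[Y])=\sigma$.

*Proof:* For part 1, we may assume $\alpha>0$. Write $J=K\cup\{l\}$ and $J'=K\cup\{i\}$. In Eq. (7), give the variables in $K$ the value $n$ and those outside $J\cup J'$ the value $1/n$. Divide by $n^{k-1}$ and let $n\to\infty$. The limit $w_J\delta_l+w_{J'}\delta_i$ is zero-free for $|\arg\delta_l|,|\arg\delta_i|<\alpha/2$. Hence $|\mathrm{Arg}(-w_{J'}/w_J)|\ge\alpha$, as claimed.

For part 2, the polynomial (7) is not identically zero. By Hurwitz's theorem, a zero with all entries in a given open sector therefore persists under small changes of $H$.

For part 3, let $\lambda$ be an eigenvalue of $B\Delta H$ with $|\delta_i|\le1$ and $|\lambda|>1$. The matrix $I-\Delta/\lambda$ causes cancellation and has phase spread at most $2\arcsin(1/|\lambda|)$. Thus $|\lambda|\le1/\sin(\alpha/2)$, which is the inequality. Conversely, finitely many points in an open half-plane bounded by a line through the origin lie in a disk $|\delta-\delta_0|<|\delta_0|$. If $\mu=1$, such points cannot cause cancellation.

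For part 4, let $\Delta$ lie in an open sector of opening $\pi-\sigma$. The products $\delta_iy_i$ then lie in an open half-plane, and so

$$x^*B\Delta YB^Tx=\sum_i\delta_iy_i|B_i^Tx|^2\ne0\qquad(x\ne0)$$

This gives nonsingularity and $\phi\le\sigma$. For $H[Y]$, the coefficient $w_J$ is a common multiple of $(\det B_J)^2\prod_{i\in J}y_i$. Hence

$$\frac{w_{K\cup\{i\}}}{w_{K\cup\{l\}}}=\left(\frac{\det B_{K\cup\{i\}}}{\det B_{K\cup\{l\}}}\right)^2\frac{y_i}{y_l}\tag{8}$$

for any $k-1$ indices $K$ that avoid $i$ and $l$. Part 1 now gives $\phi\ge\sigma$. □

Under Assumption 1, a positive $Y$ makes all $w_J$ positive, so that all shares of $H[Y]$ lie in $(0,1)$.

## Linear Case

### Explicit Solution

We first identify the distributions that have no loss.

*Theorem 1:* Let Assumption 1 hold, and let $H$ be a complex matrix with $BH=I$ and $\phi(H)=0$. Then $H$ is real. If no share equals 0 or 1, then $H=H[Y]$ for a positive diagonal $Y$, which is unique up to a scalar factor.

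*Proof:* For real $\Delta$ and nonreal $\lambda$, the entries of $\Delta-\lambda I$ lie in an open half-plane. Hence $B\Delta H$ has only real eigenvalues, and the polynomial (7) has real coefficients. By Assumption 1, all $\det H_J$ are real.

Choose $J$ with $w_J\ne0$ and put

$$C=B_J^{-1}B_{J^c},\qquad E=H_{J^c}H_J^{-1}$$

The entries of $E$ are ratios of maximal minors of $H$, so they are real. Because $H_J=(B_J+B_{J^c}E)^{-1}$, the matrix $H$ is real. Moreover,

$$\det(B\Delta H)=w_J\det(\Delta_J+M),\qquad M=C\Delta_{J^c}E\tag{9}$$

where $\Delta_J$ and $\Delta_{J^c}$ are the diagonal blocks of $\Delta$. All minors of $C$ are nonzero by Assumption 1.

Let $\Gamma_{ia}=E_{ia}/C_{ai}$ for $a\in J$ and $i\notin J$. Exchanging $a$ for $i$ multiplies $w_J$ by $C_{ai}E_{ia}$, so Lemma 1 gives $\Gamma_{ia}\ge0$.

Take distinct $a,b\in J$. In Eq. (9), divide by the other variables in $J$ and send them to infinity in the upper half-plane. Then let $\Delta_{J^c}$ tend to any real value. By Hurwitz's theorem,

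$$(\delta_a+M_{aa})(\delta_b+M_{bb})-M_{ab}M_{ba}$$

has no zero with $\delta_a$ and $\delta_b$ in the upper half-plane. This forces $M_{ab}M_{ba}\ge0$, since otherwise both parentheses could be set equal to $j|M_{ab}M_{ba}|^{1/2}$. Now

$$M_{ab}=\sum_{i\notin J}C_{ai}C_{bi}\Gamma_{ib}\delta_i,\qquad M_{ba}=\sum_{i\notin J}C_{ai}C_{bi}\Gamma_{ia}\delta_i$$

Two real linear forms whose product is everywhere nonnegative are linearly dependent. Any two columns of $\Gamma$ are therefore dependent, and $\Gamma$ has rank at most one.

A zero row of $\Gamma$ would give $\theta_i=0$. A zero column would make $\delta_a$ a factor of Eq. (9) and give $\theta_a=1$. Consequently,

$$E_{ia}/C_{ai}=y_i/y_a\tag{10}$$

for positive numbers $y_1,\dots,y_m$, unique up to a common factor. Equation (10) says that $H$ and $YB^T$ have the same range. Together with $BH=I$, this gives $H=H[Y]$. □

Equation (10) also shows that $Y$, normalized by $y_1=1$, depends smoothly on $H$.

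### Dynamic Properties

Let us now allow the distribution to depend on frequency.

*Assumption 2:* The filter satisfies $\phi(\omega)<\pi$ for all $\omega$, and no share equals 0 or 1 at $z=1$ or $z=-1$.

The first condition excludes filters in which gain changes, together with an arbitrarily small phase mismatch, can cause cancellation. For positive diagonal matrices $Y^0$ and $Y^\pi$, define the projective distance

$$\rho(Y^0,Y^\pi)=\max_i\ln\frac{y_i^\pi}{y_i^0}-\min_i\ln\frac{y_i^\pi}{y_i^0}\tag{11}$$

*Theorem 2:* Let Assumption 1 hold.

1) A nonconstant allocation filter has $\phi(\omega)>0$ for all but finitely many $\omega\in[0,\pi]$.

2) If an allocation filter satisfies Assumption 2 and has finite area, then $H(1)=H[Y^0]$ and $H(-1)=H[Y^\pi]$ for positive diagonal $Y^0$ and $Y^\pi$, and

$$A(H)\ge\frac\pi2\,\rho(Y^0,Y^\pi)\tag{12}$$

3) For any positive diagonal $Y^0$ and $Y^\pi$, choose $\kappa\ge\max_iy_i^\pi/y_i^0$ and diagonal weights with

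$$W_1^2=(Y^0)^{-1},\qquad W_2^2=\tfrac12\left[\kappa(Y^\pi)^{-1}-(Y^0)^{-1}\right]\tag{13}$$

The allocator (1) then has these two end distributions, satisfies Assumption 2, and gives equality in Eq. (12).

*Proof:* If $\phi(\omega)=0$, then $H(e^{j\omega})$ is real by Theorem 1. If this happens at infinitely many frequencies, the rational function $H(z)-H(1/z)$ vanishes identically. Then $H$ has no poles on the Riemann sphere and is constant. This proves part 1.

For part 2, lower semicontinuity and the finiteness of the integral (5) give $\phi(0)=\phi(\pi)=0$. Theorem 1 then supplies $Y^0$ and $Y^\pi$.

Let $\Lambda$ be positive and diagonal. By Assumption 2, $\det[B\Lambda H(z)]$ has no zeros on the unit circle. The same is true along the segment from $\Lambda$ to $I$, at the end of which the determinant is identically one. By the argument principle, there are no zeros in $|z|\ge1$, including infinity.

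Let $i$ and $l$ attain the maximum and the minimum in Eq. (11); we may assume $i\ne l$. Take $J=K\cup\{l\}$ and $J'=K\cup\{i\}$ as in Eq. (8). The limit used in Lemma 1, applied now to functions of $z$, shows that $\delta_lw_J+\delta_iw_{J'}$ is zero-free in $|z|>1$ for all $\delta_l,\delta_i\ge0$ that are not both zero. It cannot vanish identically, because it is positive at $z=1$.

Hence $r=w_{J'}/w_J$, viewed as a function of $s$, is analytic in the open right half-plane and omits $(-\infty,0]$. Its principal logarithm is analytic there, and also near $s=0$ and $s=\infty$. On the imaginary axis, Lemma 1 gives $|\mathrm{Arg}\,r|\le\phi<\pi$, except at finitely many points where the logarithm has at worst logarithmic singularities.

Integrate $s^{-1}\mathrm{Log}\,r(s)$ around the right half of the annulus $\varepsilon<|s|<1/\varepsilon$, and let $\varepsilon\to0$. Indentations at the exceptional points contribute nothing. We obtain Bode's formula

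$$\int_0^\infty\mathrm{Arg}\,r(j\nu)\frac{d\nu}\nu=\frac\pi2\ln\frac{r(\infty)}{r(0)}\tag{14}$$

The left side is at most $A(H)$, and by Eq. (8) the right side is $\pi\rho/2$.

For part 3, Theorem 2 of Ref. 1 states that the poles of the allocator (1) lie in $[0,1)$ when the weights are symmetric and $W_1$ is nonsingular. Its stationarity condition is

$$W_1^2u(t)+W_2^2[u(t)-u(t-T)]=B^Tp(t)$$

for a multiplier $p$. Because $1-z^{-1}=2s/(1+s)$, the filter is $H[Y(s)]$ with

$$y_i(s)=y_i^0\frac{1+s}{1+\tau_is},\qquad\tau_i=1+2\frac{(W_2)_{ii}^2}{(W_1)_{ii}^2}=\kappa\frac{y_i^0}{y_i^\pi}\tag{15}$$

Thus $Y(0)=Y^0$ and $Y(\infty)=Y^\pi/\kappa$. By Lemma 1,

$$\phi=\arctan(\tau_{\max}\nu)-\arctan(\tau_{\min}\nu)<\pi/2\tag{16}$$

The Frullani integral of this expression is $(\pi/2)\ln(\tau_{\max}/\tau_{\min})=\pi\rho/2$. □

The area is essentially the only restriction on the loss curve, as the next theorem shows.

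*Theorem 3:* Let Assumption 1 hold, and fix positive diagonal $Y^0$ and $Y^\pi$. Let $\chi$ be continuous and positive on $[0,\pi]$, with $\chi(\omega)\sin\omega<\pi$. An allocation filter with

$$H(1)=H[Y^0],\qquad H(-1)=H[Y^\pi],\qquad\phi(\omega)\le\chi(\omega)\sin\omega$$

exists if $\int_0^\pi\chi\,d\omega>\pi\rho/2$, and does not exist if $\int_0^\pi\chi\,d\omega<\pi\rho/2$.

*Proof:* Nonexistence follows from Theorem 2. For existence, the Weierstrass theorem gives a real polynomial $Q$ such that

$$Q(\cos\omega)>0,\qquad\rho\,Q(\cos\omega)<\chi(\omega),\qquad\int_0^\pi Q(\cos\omega)\,d\omega=\frac\pi2$$

Write $Q(\cos\omega)\sin\omega$ as a finite sum $\sum_n\beta_n\sin n\omega$, and set

$$\zeta(z)=\sum_n\beta_n(1-z^{-n}),\qquad y_i(z)=y_i^0\exp\left[\zeta(z)\ln\frac{y_i^\pi}{y_i^0}\right]$$

The integral of $\sin n\omega/\sin\omega$ over $[0,\pi]$ is $\pi$ for odd $n$ and zero for even $n$. Hence $\zeta(1)=0$ and $\zeta(-1)=1$, so $Y$ has the required end values. On the upper unit semicircle, its phase spread is $\rho Q(\cos\omega)\sin\omega$. By the maximum principle for $\mathrm{Im}\,\zeta$, the spread is bounded away from $\pi$ throughout $|z|\ge1$.

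Replace each $y_i$ by a Taylor polynomial in $z^{-1}$, with a real affine correction that restores its values at $z=\pm1$. As the degree grows, these polynomials and their derivatives converge uniformly on $|z^{-1}|\le1$. The phase errors vanish at $\omega=0$ and $\omega=\pi$, so they are $o(1)\sin\omega$ uniformly. For a large degree, the spread is therefore at most $\chi\sin\omega$ on the semicircle and less than $\pi$ in $|z|\ge1$. By Lemma 1, the resulting $H[Y(z)]$ is a stable filter with the required loss. □

These theorems have two practical implications:

1) A filter of higher order can move the loss to other frequencies or spread it more thinly. It cannot reduce the area below that of Eq. (1).

2) With diagonal weights and nonsingular $W_1$, the allocator (1) always has $\mu<\sqrt2$, by Eq. (16) and Lemma 1. It costs less than a factor $\sqrt2$ in the margin $|1+1/\ell|/\mu$, however the weights are tuned.

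### Structured Singular Value

Some designs leave an actuator unused at steady state or have dependent columns in $B$. The following inequality needs neither Assumption 1 nor Assumption 2.

*Theorem 4:* Let $H$ be an allocation filter, and suppose that some share $\theta=\theta_i$ has values $\theta^0,\theta^\pi\in[0,1]$ at $z=1$ and $z=-1$. Then

$$\int_0^\pi\mathrm{arccosh}\,\mu(\omega)\frac{d\omega}{\sin\omega}\ge\pi\left|\arcsin\sqrt{\theta^\pi}-\arcsin\sqrt{\theta^0}\right|\tag{17}$$

For $k=1$ and $m=2$, the allocator (1) with diagonal weights and nonsingular $W_1$ gives equality.

*Proof:* Give all actuators except $i$ a common response $\delta$. Then $B\Delta H$ has the eigenvalue $\delta_i\theta+\delta(1-\theta)$. Choosing the two phases suitably gives

$$\mathrm{arccosh}\,\mu\ge G(\theta)=\mathrm{arccosh}(|\theta|+|1-\theta|)$$

The function $G$ is the Green function of $[0,1]$ with pole at infinity. It is subharmonic in the plane, harmonic off $[0,1]$, and at most $2\,\mathrm{dist}(\theta,[0,1])^{1/2}$.

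Put $g(x,\gamma)=G(\theta)$ at $s=e^{x+j\gamma}$, for $|\gamma|\le\pi/2$. This function is continuous, nonnegative, subharmonic, and even in $\gamma$. It decays exponentially as $|x|\to\infty$.

Near a point of the line $\gamma=0$ where $0<\theta<1$, we have $g=|\mathrm{Im}\,\Theta|$ with the analytic function $\Theta=2\arcsin\sqrt\theta$. The Laplacian of $g$ therefore has mass $2|\Theta'(x)|\,dx$ on that part of the line. Because $\theta$ passes through every value between $\theta^0$ and $\theta^\pi$, the total mass on the line is at least $2L$, where

$$L=2\left|\arcsin\sqrt{\theta^\pi}-\arcsin\sqrt{\theta^0}\right|$$

Let $P(\gamma)=\int g(x,\gamma)\,dx$. Integrating the Laplacian over $x$ shows that $P''$ is a nonnegative measure with an atom of size at least $2L$ at zero. Thus $P(\gamma)-L|\gamma|$ is convex and even, and $P(\pi/2)\ge P(0)+\pi L/2$. This proves Eq. (17).

In the two-actuator case, $\mu=|\theta|+|1-\theta|$. By Eq. (15), $\theta$ is either constant or a real Möbius function of $s$ that maps the positive axis monotonically into $(0,1)$. Then $g$ vanishes on $\gamma=0$ and is harmonic elsewhere, so every inequality is an equality. □

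## Nonlinear Case

### Steady-State Properties

Theorem 1 applies separately at each trim, and it allows the weights to vary with $v$. The weights must, however, come from the derivative of one map $h$. We show that this integrability requirement usually forces $h$ to be of the form

$$h(v)=\arg\min_{Bu=v}\sum_{i=1}^mf_i(u_i),\qquad f_i''>0\tag{18}$$

where each $f_i$ is smooth on an open interval, over which $u_i$ ranges.

One direction is immediate. Differentiating the Lagrange condition $f_i'(u_i)=B_i^Tp$ gives $h'=H[Y]$ with $y_i=1/f_i''$. Every smooth map of the form (18) thus has zero loss.

For the converse, take $J=\{1,\dots,k\}$ and $C=B_J^{-1}B_{J^c}$. Let $R$ be the matrix with entries $R_{ai}=1/C_{ai}$. Call $B$ *exceptional* if

$$k\ge2\quad\text{and}\quad\mathrm{rank}\,R\le2\tag{19}$$

Every $B$ with $k=2$, or with $k\ge2$ and $m\le k+2$, is exceptional. For $k\ge3$ and $m\ge k+3$, almost no $B$ is exceptional, because a $3\times3$ minor of $R$ is a nonzero rational function of $B$.

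For finite position limits $u_{\min}<u_{\max}$, the interior of the attainable set is

$$V_{\rm att}=\{Bu:u_{\min}<u<u_{\max}\}$$

*Theorem 5:* Let Assumption 1 hold. Call a smooth map $h:V\to\mathbb R^m$ *lossless* if, for every $v\in V$, we have $Bh(v)=v$, $\phi[h'(v)]=0$, and no share of $h'(v)$ equals 0 or 1.

1) If $B$ is not exceptional, every lossless map has the form (18) in a neighborhood of each point.

2) If, in addition, $V=V_{\rm att}$ and $h$ respects the position limits, then one set of functions $f_i$ represents $h$ on all of $V$. They can be taken to be defined on $(u_{\min,i},u_{\max,i})$, with $f_i'\to-\infty$ at the lower limit and $f_i'\to+\infty$ at the upper limit.

3) If $B$ is exceptional, there is a lossless map on some open set that does not have the form (18) on any nonempty open subset.

*Proof:* A linear change of the virtual control affects neither the loss nor the shares, so we may take $B=[I\ \ C]$.

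*Part 1.* Restrict $V$ to a convex set. By Theorem 1, $h'=H[Y]$ with $Y(v)$ smooth and positive. In terms of the vector of one-forms $\eta=(BYB^T)^{-1}dv$, the map $u=h(v)$ satisfies

$$du_i=y_iB_i^T\eta\tag{20}$$

We claim that $Y$ can be multiplied by a positive function so that $\eta$ becomes closed. This is trivial for $k=1$. Otherwise, $\mathrm{rank}\,R\ge3$.

The functions $x_a=u_a$, $a\le k$, are local coordinates, and $\eta_a=dx_a/y_a$. For $i>k$, the form $\sum_aC_{ai}\,dx_a/y_a$ equals $du_i/y_i$. Its wedge product with its own exterior derivative therefore vanishes. For distinct $a,b,c\le k$, divide the corresponding component of this identity by $C_{ai}C_{bi}C_{ci}/(y_ay_by_c)$ to get

$$R_{ai}\,y_a\partial_a\ln\frac{y_b}{y_c}+R_{bi}\,y_b\partial_b\ln\frac{y_c}{y_a}+R_{ci}\,y_c\partial_c\ln\frac{y_a}{y_b}=0\tag{21}$$

This holds for every $i>k$, so it is a linear relation among rows $a$, $b$, and $c$ of $R$. If these rows are independent, then $\partial_a\ln(y_b/y_c)=0$.

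Suppose that they are dependent. Any two rows of $R$ are independent, because the $2\times2$ minors of $C$ are nonzero. The three rows thus span a plane, and some row $e$ lies outside it. The triples $(a,b,e)$ and $(a,c,e)$ are independent, which again gives $\partial_a\ln(y_b/y_c)=0$.

Consequently, $\sigma_a=\partial_a\ln y_b$ is the same for all $b\le k$ with $b\ne a$. Choosing $c$ different from $a$ and $b$, we find

$$\partial_b\sigma_a=\partial_a\partial_b\ln y_c=\partial_a\sigma_b$$

The form $\sum_a\sigma_a\,dx_a$ is therefore closed, and it equals $d\sigma$ for a function $\sigma$ on the convex set $V$. After replacing $Y$ by $e^{-\sigma}Y$, each $y_a$ with $a\le k$ depends locally only on $x_a$. Then $\eta$ is closed, as claimed.

We now have a smooth map $p:V\to\mathbb R^k$ with

$$du_i=y_iB_i^Tdp,\qquad\frac{\partial p}{\partial v}=(BYB^T)^{-1}\tag{22}$$

The Jacobian is positive definite and $V$ is convex, so $p$ is a diffeomorphism onto an open set $\Omega$. On any convex open subset of $\Omega$, Eq. (22) gives

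$$u_i=g_i(B_i^Tp),\qquad g_i'=y_i>0\tag{23}$$

Let $f_i'$ be the inverse of $g_i$. Then $f_i'(u_i)=B_i^Tp$, which is the sufficient Lagrange condition for Eq. (18).

*Part 2.* The set $V_{\rm att}$ is convex, so $p$ is defined on all of it. Since $du_i\ne0$, the values of $h$ lie strictly inside the limits. If $k=1$, then $\Omega$ is an interval, and $p$ can be reparameterized so that $\Omega=\mathbb R$.

For $k\ge2$, suppose that $\Omega\ne\mathbb R^k$. There is then an open ball $U\subset\Omega$, with center $p_1$, that has a boundary point $p_0\notin\Omega$. Let $p\to p_0$ along the radius, and pass to a subsequence for which $u\to u^0$. The point $Bu^0$ is not in $V$, for otherwise $p_0=p(Bu^0)\in\Omega$.

If $B_i$ is not parallel to $p_0-p_1$, then $B_i^Tp_0$ is interior to the interval $B_i^TU$. By Eq. (23), $u_i^0$ is then strictly inside its limits. At most one column is parallel to $p_0-p_1$. Hence at least $m-1\ge k$ components of $u^0$ are strictly inside their limits, and their columns span $\mathbb R^k$. This makes $Bu^0$ an interior point of the attainable set, which is a contradiction.

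Thus $\Omega=\mathbb R^k$, and Eq. (23) holds globally. It remains to identify the intervals $I_i=g_i(\mathbb R)\subset(u_{\min,i},u_{\max,i})$. We have $V_{\rm att}\subset\sum_iB_iI_i$. Compare the support functions of these two sets in a direction that is not orthogonal to any $B_i$, and in the opposite direction. This shows that each $I_i$ is the whole interval. Its inverse function $f_i'$ maps it onto $\mathbb R$, as required.

*Part 3.* Because $\mathrm{rank}\,R\le2$, we can write $R_{ai}=\det[r_a\ \ r_i]$ with $r_1,\dots,r_m\in\mathbb R^2$. These vectors can be taken pairwise independent. For $m\ge k+2$, this follows because the entries and the $2\times2$ minors of $R$ are nonzero. For $m=k+1$, take $r_m=(0,1)^T$ and $r_a=R_{am}(1,a)^T$.

After a rotation, $r_l=s_l(1,\lambda_l)^T$ with $s_l\ne0$ and distinct $\lambda_l$, so that $C_{ai}=1/[s_as_i(\lambda_i-\lambda_a)]$. The polynomials

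$$s_a^{-1}\prod_{b\le k,\ b\ne a}(\lambda-\lambda_b),\qquad a=1,\dots,k$$

form a basis of the polynomials of degree less than $k$. Their values at $\lambda_l$ form a nonzero multiple of column $l$ of $B$. Hence the columns lie on a rational normal curve:

$$B_l=\kappa_lN(1,\lambda_l,\dots,\lambda_l^{k-1})^T\tag{24}$$

with $N$ nonsingular and $\kappa_l\ne0$.

Introduce new variables with $\max_l\lambda_l<x_1<\dots<x_k$, and define

$$u_l(x)=\kappa_l\sum_{a=1}^ka\ln(x_a-\lambda_l),\qquad l=1,\dots,m\tag{25}$$

Define the one-forms $\eta$ by the polynomial identity in $\lambda$

$$(1,\lambda,\dots,\lambda^{k-1})N^T\eta=\sum_{a=1}^ka\prod_{b\ne a}(x_b-\lambda)\,dx_a\tag{26}$$

They are independent because the $x_a$ are distinct. Equation (20) holds with $y_l=1/\prod_a(x_a-\lambda_l)>0$. Therefore $v=Bu(x)$ is a local coordinate system, and $u=h(v)$ has $h'=H[Y]$. This map is lossless.

Suppose that it has the form (18) on an open set. By the uniqueness in Theorem 1, the multiplier satisfies $dp=e^\sigma\eta$ for a smooth function $\sigma$. The right side of Eq. (26), multiplied by $e^\sigma$, is then closed for every $\lambda$. The $dx_1\wedge dx_2$ component of this condition is

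$$1+(x_2-\lambda)\partial_2\sigma=2+2(x_1-\lambda)\partial_1\sigma$$

It follows that $\partial_2\sigma=2\partial_1\sigma=1/(x_2-x_1)$. The two mixed second derivatives of $\sigma$ then have opposite signs, which is impossible. □

By Lemma 1, the theorem is unchanged if $\phi=0$ is replaced by $\mu=1$. For three moments and six or more generic actuators, a smooth allocation with nondegenerate shares therefore preserves margins exactly when it locally minimizes a sum of individual actuator costs. With four or five actuators there are other possibilities.

### Optimal Allocator

The two parts of the theory can now be combined.

*Theorem 6:* Let Assumption 1 hold, and let $B$ be nonexceptional. Consider any allocator (2) on $V_{\rm att}$ whose steady-state map respects the position limits. Suppose that every $H_v$ satisfies Assumption 2 and has finite area. Then there are functions $f_i$ as in part 2 of Theorem 5, and a smooth diagonal matrix $W_2(v)$, such that the allocator

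$$u(t)=\arg\min_{\substack{Bu=v(t)\\u_{\min}<u<u_{\max}}}\left\{\sum_if_i(u_i)+\tfrac12\left\|W_2[v(t)]\,[u-u(t-T)]\right\|^2\right\}\tag{27}$$

is well defined for all commands in $V_{\rm att}$. At every trim, it has the same steady-state value and the same distribution at $z=-1$ as the given allocator. Its area equals the lower bound (12), and so does not exceed that of the given allocator.

*Proof:* By Theorem 2, $h'(v)=H_v(1)$ has zero loss. Theorem 5 supplies the functions $f_i$, and we may take $y_i^0(v)=1/f_i''[h_i(v)]$. Theorem 2 and Eq. (10) give a smooth $Y^\pi(v)$. Define $W_2(v)$ by Eq. (13) with $\kappa=2\sum_iy_i^\pi/y_i^0$. Its diagonal entries are positive and smooth.

Extend each $f_i$ to its closed interval by taking limits, which may be $+\infty$. The cost in Eq. (27) attains its minimum over the resulting compact feasible set, and the minimum is finite because $h(v)$ is feasible. The minimizer cannot be on the boundary, where the derivative in the direction of $h(v)$ is $-\infty$. It is unique by strict convexity, and smooth by the implicit function theorem.

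For constant $v$ and $u(t-T)=h(v)$, the point $h(v)$ minimizes both terms, so it is an equilibrium. The variation of $W_2$ does not enter the linearization, because it multiplies $u-u(t-T)=0$. The linearization is therefore the allocator (1) with $W_1^2=\mathrm{diag}(f_i'')$ and the weights (13). Part 3 of Theorem 2 completes the proof. □

## Design Examples

We evaluate the bounds for the two designs in Ref. 1.

### Actuator Dynamics

The first design has $B=[2\ \ 1]$, $W_1=I$, $W_2=\mathrm{diag}(12,0)$, and $T=0.02$ s. Its preferred position is the pseudoinverse solution. For $W_1=I$, this changes the cost in Eq. (1) only by a constant on the constraint set.

Equation (15) gives $\tau_1=289$ and $\tau_2=1$, and the share of the slow actuator falls from $4/5$ to $4/293$. The area is

$$A=\pi\ln17\approx8.90$$

which corresponds to a loss of 45 deg sustained over 4.9 decades. The loss peaks at $\arcsin(288/290)\approx83$ deg near 5.9 rad/s. At that frequency, the tolerated phase mismatch is 97 deg, compared with 180 deg for the static pseudoinverse.

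No allocation filter with the same end distributions and $\phi<\pi$ has a smaller area. The design also attains Eq. (17), with the value 3.11. It is thus optimal for both measures.

### Multivariable Flight Control

In the second design, the canard and elevon columns of $B$ are dependent, and the canards are unused at steady state. Assumptions 1 and 2 fail, but Theorem 4 applies.

From the filter matrices in Ref. 1, the canard share rises from zero at $z=1$ to about 0.37 at $z=-1$. Every allocation filter with these canard shares satisfies

$$\int_0^\pi\mathrm{arccosh}\,\mu(\omega)\frac{d\omega}{\sin\omega}\ge\pi\arcsin\sqrt{\theta^\pi}\approx2.0$$

Using the canards for maneuvers but not for trim therefore costs margin, whichever stable filter implements the choice. A complete handover, from share zero to share one, costs at least $\pi^2/2$.

## Conclusions

Dividing a control demand by frequency adds no nominal lag, but it reduces the tolerance to differences between the actuators. Under Assumptions 1 and 2, the least possible area of this loss is determined by the two end distributions, and the rate-penalized quadratic program attains it.

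For a nonexceptional effectiveness matrix, preserving the steady-state margins with nondegenerate shares also forces the steady-state allocation to minimize a separable convex cost. Within the class of Theorem 6, nothing is gained in area by going beyond such a cost combined with a diagonal rate penalty.

The results concern smooth allocators near trim and do not address rate saturation. The counterexamples for exceptional matrices are local. The inequality for the structured singular value has been shown to be sharp only for two actuators, and the exact minimum for larger actuator suites remains open.
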